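# The Price of Scouting in Stratified Active Statistical Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Stratified Active Statistical Inference (AdaStrat-ASI) divides a labeling budget among $K$ strata after a scouting stage that uses no labels. We determine how much is gained by giving that stage $T$ labels. The *price* of a scouting procedure is the worst-case ratio of its allocation-dependent variance to that of the oracle Neyman allocation. For mean estimation with centered Gaussian prediction errors of unknown stratum scales, we prove that the smallest price of any sequential procedure is

$$(1+o(1))\left[\frac{(K-T)_+^2}{K}+\frac1\pi\log_+\frac{K}{\max\{\sqrt K,\;T-K\}}\right]$$

whenever the bracket diverges, and that it is bounded whenever the bracket is. The price thus falls from $K$ without labels to about $(\log K)/(2\pi)$ with $K$ labels, and to a constant with $(1+\epsilon)K$ labels. Two rounds of scouting attain this formula. We also find the sharp price of a single round, which stays bounded only with $(2-o(1))K$ labels. With $1/\pi$ replaced by an explicit constant, the upper bounds need only a small-ball condition on the errors.

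## 1 Introduction

Active Statistical Inference (ASI) [17] uses a predictive model to decide which labels to collect and corrects the resulting estimator by inverse propensity weighting. Mohanty and Khanna [10] observe that the model's reliability varies across the data, and they propose AdaStrat-ASI. A *scouting* stage divides the budget among $K$ strata, and an *attacking* stage runs ASI inside each one. The best division is a Neyman allocation that depends on the unknown prediction errors. AdaStrat-ASI approximates it from predictions alone.

Predictions cannot reveal where they are wrong, so every label-free allocation loses a factor $K$ on some instance. A large labeled pilot removes this loss, but fine stratifications leave very few labels per stratum. The AdaStrat-ASI criterion has a feature that helps here. The difficulty of a stratum is an *uncentered* second moment, because the predictor supplies the center. A single label is therefore already informative.

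*How close to the oracle can scouting come with about one label per stratum?*

We answer this question for two-stage designs. The upper bounds assume that errors are not too concentrated near zero (Assumption 5.1). They are sharp when the class contains an error law that is extremal for this condition (Assumption 5.2). Our contributions are as follows:

- **Lower bound.** We find the minimax price of sequential scouting up to constants for every $K$ and $T$, with the exact leading constant wherever it diverges (Theorem 5.3). The lower bound holds even if the shape of the error law is known.
- **Method.** A two-round procedure that allocates by reciprocal rank attains the bound (Proposition 5.5). With one label in every stratum, mixing the plug-in Neyman rule with a fixed allocation costs asymptotically at least twice the one-round optimum (Example 6.1).
- **Adaptivity.** We find the sharp price of one-round scouting (Theorem 5.4). For Gaussian errors and $T=1.5K$, it is asymptotic to $(\log K)/(4\pi)$, while two rounds pay a constant.
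- **Consequences.** If scouting labels are charged to the budget and not reused, label-free scouting is exactly minimax up to half a label per stratum. It is suboptimal at any larger fixed ratio as $K\to\infty$ (Corollary 5.8). For Gaussian errors with unknown stratum biases and a large attacking budget, no other estimator avoids the lower bound (Proposition 5.9).

**Technical Overview.** A difficult stratum can escape notice in two ways. It may receive no scouting label, which produces the quadratic term. Or its only label may happen to fall close to the prediction, so that it hides among many easy strata. We build a prior with difficulties on logarithmically many scales, under which such hiding occurs at every scale. The two dangers require budget on disjoint sets of strata, so their costs add. For the upper bound, reciprocal ranks reduce the loss to pairwise comparisons of single errors, which the small-ball condition controls.

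## 2 Related Works

**ML-enabled Inference.** Stratified prediction-powered inference [6] and AdaStrat-ASI [10] derive Neyman-type allocations [12] and approximate them from model outputs. Li et al. [9] protect ASI against poor uncertainty scores by moving toward uniform sampling. Ye et al. [15] learn residual variances online and bound the regret as the budget grows. We study the ratio to the oracle when the number of labels available for learning is comparable to the number of strata.

**Pilots and Neyman Allocation.** Our criterion is the competitive ratio of Zhao [16]. For two arms, Zhao shows that its value without a pilot is $2$ and that it tends to $1$ with growing pilots. Ho, Owen and Pan [8] prove a minimax property of near-equal allocation for many strata. We therefore do not claim the case $T=0$ as new.

Cai and Rafi [2] study the two-arm plug-in rule with a fixed pilot, and we use the same expansion of its loss into ratios of scale estimates. Yamin [14] gives finite-pilot rules for additive regret, with at least two observations per cell. Carpentier and Munos [3] obtain the minimax additive pseudo-regret $K^{1/3}n^{-4/3}$, up to logarithms, for online stratified sampling with $n$ samples. Additive bounds do not control the ratio when the oracle variance is small. The sequential methods in [4, 11] begin with at least two observations in every stratum. To our knowledge, the minimax ratio for a pilot of size comparable to $K$ had not been determined.

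**Techniques.** Harmonic weights on ranks appear in best-arm identification [1], and Pal and Maiti [13] study minimax allocation when the true order of the variances is known. Our ranks come from one noisy observation each. Mixing allocations is a form of defensive sampling [7]. Allocation by posterior second moments, which underlies our lower bound, is classical in Bayesian two-phase sampling [5].

## 3 Preliminaries

**Problem Setup.** We follow [10]. The strata $\mathcal A_1,\dots,\mathcal A_K$ have masses $w_k>0$. We are given a predictor $f$ and an uncertainty score $u>0$, and we put $s_k(x)=u(x)/\mathbb E[u(X)\mid\mathcal A_k]$. Given a probability vector $p$ and a budget $n_b$, each of $n$ pool points is labeled with probability

$$\pi(x)=\frac{n_b\,p_k}{n\,w_k}\,s_k(x),\qquad x\in\mathcal A_k. \tag{1}$$

We treat the covariate law as known and the pool as large enough that $\pi\le1$. For a loss $\ell_\theta$ with population minimizer $\theta^*$ and Hessian $H_{\theta^*}$, let

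$$\Delta=\nabla\ell_{\theta^*}(X,Y)-\nabla\ell_{\theta^*}(X,f(X)),\qquad a_k^2=w_k^2\,\mathbb E\left[\frac{\|H_{\theta^*}^{-1}\Delta\|^2}{s_k(X)}\,\middle|\,\mathcal A_k\right].$$

We call $a_k$ the *difficulty* of stratum $k$. It equals $w_k\sqrt{R_k^*}$ in the notation of [10]. By their Lemma C.2, the part of the trace of the asymptotic covariance that depends on $p$ is $(n/n_b)\sum_k a_k^2/p_k$. The oracle allocation $p_k\propto a_k$ reduces this sum to $A^2$, where $A=\sum_k a_k$. We use the conventions $0/0=0$ and $\log_+x=\max\{\log x,0\}$.

**Scouting with Labels.** Labeling a fresh point from stratum $k$ gives the *reading*

$$D=w_k\|H_{\theta^*}^{-1}\Delta\|/\sqrt{s_k(X)}=a_kZ,\qquad Z\sim G_k,\quad \mathbb EZ^2=1.$$

Readings are observable in mean estimation, where $\Delta=f(X)-Y$ and $H_{\theta^*}=1$. They are also observable in least squares, where $\Delta=(f(X)-Y)X$ and $H_{\theta^*}=\mathbb E[XX^\top]$.

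A *sequential procedure* takes at most $T$ fresh readings and then outputs $p$. It may randomize and may choose each stratum using earlier readings. A *one-round procedure* chooses all its strata, possibly at random, before seeing any reading.

**The Price of Scouting.** For a class $\mathcal G$ of laws, the *price* of a procedure is

$$\sup_{a\in[0,\infty)^K\setminus\{0\}}\ \sup_{G_1,\dots,G_K\in\mathcal G}\ \frac1{A^2}\,\mathbb E\sum_{k=1}^K\frac{a_k^2}{p_k}. \tag{2}$$

It is at least $1$. Let $\mathcal P_{\rm seq}(K,T)$ and $\mathcal P_{\rm one}(K,T)$ be its infima over sequential and one-round procedures.

Lower bounds for (2) also apply to procedures that inspect covariates, predictions and raw labels. For any given $f,u,w$, take mean estimation with

$$Y=f(X)+(a_k/w_k)\sqrt{s_k(X)}\,\zeta Z\quad\text{on }\mathcal A_k,$$

where $\zeta$ is a fair sign and $X,\zeta,Z$ are independent within the stratum. Then only the readings carry information about $a$.

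## 4 Main Algorithm

Our procedure, *Ranked Scouting*, has a one-round and a two-round version. It takes integers $r,m\ge0$ with $r+m\le K$ and a constant $\kappa>0$, specified in Section 5. Appendix A chooses $r$ and $m$ from $T$.

### 4.1 Scouting Stage

Skip a uniformly random set $S_0$ of $r$ strata, and take one reading $D_k$ from every other stratum. Take a second reading from a set $S_2$ of $m$ of these. Let $S_1$ be the set of strata read exactly once. Ranks $\rho_k$ follow decreasing order of first readings, with ties broken by index.

- **Two rounds.** Rank all scouted strata, and let $S_2$ be the top $m$. Set $\omega=1$.
- **One round.** Choose $S_2$ uniformly in advance, and rank only within $S_1$. Set $\omega=|S_1|/K$.

Both versions use $K-r+m$ labels. In both, $\Lambda=\sum_{k\in S_1}1/\rho_k$ is deterministic.

### 4.2 Attacking Stage

Let $\bar D_k$ be the sum of the readings taken in stratum $k$, and define

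$$\Psi=\frac{r^2}K+\kappa\omega^2\Lambda+3,\qquad \varepsilon=\sqrt{\frac{\log\Psi}{\Psi}}.$$

The allocation is

$$p_k=\frac{1-\varepsilon}{\Psi}\left[\frac rK\mathbf 1\{k\in S_0\}+\frac{\kappa\omega^2}{\rho_k}\mathbf 1\{k\in S_1\}+\frac3K\right]+\varepsilon\,\frac{\bar D_k}{\sum_j\bar D_j}. \tag{3}$$

If all readings vanish, the last fraction is replaced by $1/K$. The shares are positive and sum to one. The first term protects skipped strata, and the second protects strata whose only reading was misleadingly small. The last term is the plug-in Neyman rule.

### 4.3 Final Estimation

Label the pool according to (1), and minimize the augmented inverse propensity weighted risk of [17, 10]. Scouting points are kept out of the pool. Conditionally on them, the sampling rule is fixed and positive, so the risk estimate is unbiased.

## 5 Theoretical Analysis

**Assumption 5.1.** Every law in $\mathcal G$ satisfies $\mathbb EZ\le\alpha$ and $\mathbb P(Z\le t)\le\beta t$ for all $t\ge0$.

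**Assumption 5.2.** Some law in $\mathcal G$ has mean $\alpha$ and a density $g$ with $g(z)\to\beta$ as $z\downarrow0$.

We put $\kappa=\alpha\beta/2$. Assumption 5.1 allows biased predictions and unknown error shapes that differ across strata. One may always take $\alpha=1$. Both assumptions hold when $\mathcal G$ consists of one law with a bounded nonincreasing density. Centered Gaussian, Laplace and uniform errors give $\kappa=1/\pi$, $1/2$ and $1/4$.

We first state the two minimax theorems, then their ingredients, and then two consequences. Proofs are in Appendix B.

**Theorem 5.3.** *Under Assumptions 5.1 and 5.2, let*

$$\Phi_{\rm seq}=\frac{(K-T)_+^2}{K}+\kappa\log_+\frac{K}{\max\{\sqrt K,\,T-K\}}.$$

*Along every sequence of pairs $(K,T)$ with $\Phi_{\rm seq}\to\infty$,*

$$\mathcal P_{\rm seq}(K,T)=(1+o(1))\,\Phi_{\rm seq}.$$

*For all $K\ge1$ and $T\ge0$, $\mathcal P_{\rm seq}(K,T)\asymp1+\Phi_{\rm seq}$, with constants depending only on $\mathcal G$. Two-round Ranked Scouting attains both upper bounds.*

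**Theorem 5.4.** *Under the same assumptions, the same statements hold for $\mathcal P_{\rm one}$ and one-round Ranked Scouting, with*

$$\Phi_{\rm one}=\frac{(K-T)_+^2}{K}+\kappa\,\omega_T^2\log K,\qquad \omega_T=\min\{1,(2-T/K)_+\}.$$

At $T=K$, adaptivity halves the price. The two-round procedure skips about $\sqrt K$ strata and uses the saved labels to reread the $\sqrt K$ that look hardest.

The upper bounds follow from a finite-sample guarantee.

**Proposition 5.5.** *Under Assumption 5.1, either version of Ranked Scouting has price at most*

$$\frac{\Psi+1/\kappa}{1-\varepsilon}+\frac{2+16\kappa+4\kappa\log\Psi}{\varepsilon}=\Psi+O_\kappa\big(\sqrt{\Psi\log\Psi}\big).$$

For the lower bounds, give every stratum the law in Assumption 5.2. Draw the difficulties independently from a prior $\nu$ with bounded support in $(0,\infty)$, and put

$$v(x)=\sqrt{\mathbb E[a_1^2\mid a_1Z=x]}.$$

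For an arbitrary procedure, let $S_0,S_1,S_2$ be the strata read zero times, once, and at least twice.

**Lemma 5.6.** *Under any such prior, a sequential procedure of price $P$ satisfies*

$$P\ \ge\ \frac{(\mathbb E|S_0|)^2}{K}+\frac{\big(\mathbb E\sum_{k\in S_1}v(D_k)\big)^2}{\mathbb EA^2}.$$

This leaves a question about one stratum. We need a prior under which $v$ is much larger on average than the difficulty itself.

**Lemma 5.7.** *Under Assumption 5.2, there are such priors $\nu_L$, $L\ge1$, with*

$$\mathbb Ea_1\le1+1/L,\qquad \mathbb Ea_1^2\le2e^L,\qquad \mathbb E\,v(a_1Z)\ge(1-o(1))\sqrt{\kappa L}\quad(L\to\infty).$$

AdaStrat-ASI avoids scouting labels in order to keep its budget for estimation. We can now say when that choice is right. With $b$ labels in total and no reuse of scouting labels, the best price against an oracle that has all $b$ labels is

$$\mathcal T(K,b)=\min_{0\le T<b}\ \frac{b}{b-T}\,\mathcal P_{\rm seq}(K,T).$$

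**Corollary 5.8.** *Under Assumptions 5.1 and 5.2, if $1\le b\le K/2$, then $\mathcal T(K,b)=K$, attained by label-free equal allocation. As $K\to\infty$,*

$$\mathcal T(K,b)=\begin{cases}(1+o(1))\,4\lambda(1-\lambda)K,& b/K\to\lambda\in(1/2,1),\\ (1+o(1))\sqrt{2\kappa K\log K},& b=K,\\ O(1),& b/K\to\lambda>1.\end{cases}$$

Finally, we allow other estimators. Take mean estimation with $u\equiv1$. Within stratum $k$, let $Y-f(X)\sim N(\mu_k,\sigma_k^2)$ independently of $X$, with both parameters unknown. The oracle value is

$$V^*=\frac1{n_b}\Big(\sum_kw_k\sqrt{\mu_k^2+\sigma_k^2}\Big)^2.$$

A *two-stage method* scouts sequentially with at most $T$ labels and chooses $p$. Before seeing further labels, it draws counts $N_k$ whose conditional means are at most $n_bp_k$. It collects $N_k$ new labels in stratum $k$ and outputs any estimator $\hat\theta$ based on all its data.

**Proposition 5.9.** *For fixed $K$ and $T$,*

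$$\liminf_{n_b\to\infty}\ \inf_{\text{two-stage methods}}\ \sup_{(\mu,\sigma):\,V^*>0}\frac{\mathbb E(\hat\theta-\theta^*)^2}{V^*}\ \ge\ \mathcal P_{\rm seq}(K,T),$$

*where the right side is the price for centered Gaussian errors.*

## 6 Examples

**Gaussian Errors.** Theorems 5.3 and 5.4 give the following leading terms as $K\to\infty$.

| Scouting labels $T$ | One round | Sequential |
|---|---|---|
| $\lambda K$, $0\le\lambda<1$ | $(1-\lambda)^2K$ | $(1-\lambda)^2K$ |
| $K-c\sqrt{K\log K}$, $c\ge0$ | $(c^2+\frac1\pi)\log K$ | $(c^2+\frac1{2\pi})\log K$ |
| $K+K^x$, $\frac12\le x<1$ | $\frac1\pi\log K$ | $\frac{1-x}\pi\log K$ |
| $\lambda K$, $1<\lambda<2$ | $\frac{(2-\lambda)^2}\pi\log K$ | $O(1)$ |
| $2K$ | $O(1)$ | $O(1)$ |

**Plug-in Allocation.** A natural extension of AdaStrat-ASI would mix its proxy allocation with the plug-in Neyman rule. This misses the one-round optimum $\kappa\log K$.

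**Example 6.1.** *Under Assumption 5.2, read every stratum once and use $p_k=(1-\tau)D_k/\sum_jD_j+\tau z_k$. Uniformly over deterministic $\tau\in[0,1]$ and probability vectors $z$, the price is at least $(2\kappa-o(1))\log K$.*

**Errors Concentrated near Zero.** The small-ball condition cannot be dropped. Without it, the price can remain polynomial beyond one label per stratum.

**Example 6.2.** *Let $0<\gamma<1$ and $c,C,z_0>0$. Suppose $\mathcal G$ consists of one law whose density satisfies $g(z)\le Cz^{\gamma-1}$ for all $z>0$ and $g(z)\ge cz^{\gamma-1}$ on $(0,z_0]$. Fix $\lambda>0$ with $\gamma\lfloor\lambda\rfloor<1$, and let $T=\lfloor\lambda K\rfloor$. Then both minimax prices are of order $K^{1-\gamma\lfloor\lambda\rfloor}$.*

## 7 Conclusion

**Limitations and Discussion.** Our results concern designs that fix the allocation after scouting, and they address variance rather than finite-sample coverage. The algorithm needs observable readings, as in mean estimation and least squares. Assumption 5.1 excludes errors with an atom at zero, such as those of hard classifiers. Where the price is bounded, we determine it only up to a constant factor. The hard instances have widely spread difficulties, and the error terms decay slowly, so we make no empirical claim for small $K$.

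Under our assumptions, the limit on improving the scouting stage of AdaStrat-ASI is explicit. With a fixed fraction fewer labels than strata, every procedure loses a factor of order $K$ on some instance. With a fixed fraction more, two rounds come within a constant of the oracle on all instances.

# Appendix

## A Algorithm

**Algorithm 1** Ranked Scouting

**Input:** $K$, $T$, $\kappa$, and the number of rounds. Put $s=\lceil\sqrt K\rceil$.

1. Choose $r$ and $m$.
   - One round: $r=(K-T)_+$ and $m=\min\{K,(T-K)_+\}$.
   - Two rounds, $T<2s$: $r=K$ and $m=0$.
   - Two rounds, $T\ge2s$: $m=\min\{K,\max\{s,T-K\}\}$ and $r=(K-T+m)_+$.
2. Scout as in Section 4.1.
3. Allocate by (3), sample by (1), and estimate as in Section 4.3.

In every case, $r+m\le K$ and $K-r+m\le T$.

## B Proofs

Throughout, we draw an independent sequence of noise variables for every stratum in advance. The first reading $D_k=a_kZ_k$ and the second reading $a_kZ_k'$ are then defined even if they are never revealed.

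### Proof of Proposition 5.5

Put $Q=\sum_ka_k^2\le A^2$ and $W_k=\sum_{j\ne k}a_j(Z_j+Z_j')$. The variable $W_k$ is independent of $(Z_k,Z_k')$, and $\mathbb EW_k\le2\alpha A$. Strata with $a_k=0$ contribute nothing to the loss. For every other scouted stratum, (3) gives

$$\frac1{p_k}\le\frac1\varepsilon\Big(1+\frac{W_k}{\bar D_k}\Big). \tag{4}$$

Let $I=S_1$ in the one-round version and $I=[K]$ in the two-round version. In both, $I$ contains $S_1$ and is independent of the noise. Also $\mathbb P(k\in I)=\omega$ and $\mathbb P(j,k\in I)\le\omega^2$ for $j\ne k$. For $k\in S_1$,

$$\rho_k\le1+\sum_{j\in I\setminus\{k\}}\mathbf 1\{D_j\ge D_k\}. \tag{5}$$

Set $\eta=\omega/(\beta\Psi)$. We split $\mathbb E\sum_ka_k^2/p_k$ into four parts, omitting any whose set of strata is empty.

*(i) $k\in S_0$.* This has probability $r/K$, and then $p_k\ge(1-\varepsilon)r/(K\Psi)$. The total contribution is at most $\Psi Q/(1-\varepsilon)$.

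*(ii) $k\in S_2$.* Since $\mathbb P(Z_k+Z_k'\le t)\le\beta^2t^2$,

$$\mathbb E\frac1{Z_k+Z_k'}\le\int_0^\infty\min\{1,\beta^2/t^2\}\,dt=2\beta.$$

By (4), the contribution is at most $(Q+4\alpha\beta A^2)/\varepsilon\le(1+8\kappa)A^2/\varepsilon$.

*(iii) $k\in S_1$ and $Z_k>\eta$.* Since $\beta\eta\le1$,

$$\mathbb E\frac{\mathbf 1\{Z_k>\eta\}}{Z_k}\le\int_0^{1/\eta}\min\{1,\beta/t\}\,dt=\beta\big(1+\log(\Psi/\omega)\big).$$

Use (4), replace $S_1$ by $I$, and note that $\omega\log(1/\omega)\le1$. The contribution is at most

$$\frac\omega\varepsilon\Big[Q+4\kappa A^2\big(1+\log(\Psi/\omega)\big)\Big]\le\frac{1+8\kappa+4\kappa\log\Psi}{\varepsilon}A^2.$$

*(iv) $k\in S_1$ and $Z_k\le\eta$.* For $j\ne k$, conditioning on $Z_j$ gives

$$\mathbb P(Z_k\le\eta,\ D_j\ge D_k)\le\beta\min\{\eta,\alpha a_j/a_k\}.$$

By (5),

$$\sum_ka_k^2\,\mathbb E[\rho_k;\,k\in S_1,Z_k\le\eta]\le\omega\beta\eta Q+\omega^2\beta\sum_k\sum_{j\ne k}\min\{\eta a_k^2,\alpha a_ja_k\}.$$

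Consider an unordered pair with $a_j\le a_k$. Its two terms in the double sum total at most $\alpha a_ja_k+\eta a_j^2\le(\alpha+\eta)a_ja_k$. The products $a_ja_k$ over unordered pairs sum to $(A^2-Q)/2$. The right side is therefore at most

$$\omega^2\big[\kappa(A^2-Q)+A^2/\Psi\big].$$

Since $1/p_k\le\Psi\rho_k/((1-\varepsilon)\kappa\omega^2)$ on $S_1$, this part contributes at most

$$\frac{\Psi(A^2-Q)+A^2/\kappa}{1-\varepsilon}.$$

The terms in $Q$ from (i) and (iv) cancel. Adding the four parts proves the explicit bound. The order estimate follows from $\Psi\ge3$ and $\varepsilon\le e^{-1/2}$. □

### Proof of Lemma 5.6

Assume $P<\infty$, and let $q=\sum_{k\in S_0}p_k$.

*Unread strata.* Fix $a$ and $k$, and replace $a_k$ by $x$. Run the procedure on both instances with the same noise and random seed. If the original run never reads stratum $k$, the runs coincide. Hence

$$P\,(x+A)^2\ge x^2\,\mathbb E_a\big[\mathbf 1\{k\in S_0\}/p_k\big].$$

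Let $x\to\infty$ and sum over $k$. Cauchy–Schwarz gives $KP\ge\mathbb E_a[|S_0|^2/q]$. Averaging over the prior and applying Cauchy–Schwarz again,

$$(\mathbb E|S_0|)^2\le KP\,\mathbb Eq. \tag{6}$$

*Strata read once.* Given the seed, the procedure's choices are functions of earlier readings. The likelihood of its transcript is therefore the product of $g(x/a_k)/a_k$ over the revealed readings $x$, with $k$ the stratum of each reading. The posterior is a product measure, and for $k\in S_1$ the posterior mean of $a_k^2$ is $v(D_k)^2$. Thus

$$P\,\mathbb EA^2\ge\mathbb E\sum_{k\in S_1}\frac{v(D_k)^2}{p_k}\ge\mathbb E\frac{\big(\sum_{k\in S_1}v(D_k)\big)^2}{1-q}.$$

By Cauchy–Schwarz,

$$\Big(\mathbb E\sum_{k\in S_1}v(D_k)\Big)^2\le P\,\mathbb EA^2\,(1-\mathbb Eq). \tag{7}$$

Divide (6) by $K$ and (7) by $\mathbb EA^2$, and add. □

### Proof of Lemma 5.7

For $0\le t<L$, define

$$M(t)=\frac1{2\sqrt{L(L-t)}},\qquad F(t)=\int_t^LM=\sqrt{\frac{L-t}{L}}.$$

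Let $\nu_L$ put mass $e^{-t}M(t)\,dt$ at $e^t$. Since $\int_0^LM=1$, this uses mass at most one. Put the remaining mass at $1/L$. Then $\mathbb Ea_1\le1+1/L$ and $\mathbb Ea_1^2\le e^L+L^{-2}\le2e^L$.

For $i\in\{0,2\}$, let $h_i(x)=\int a^{i-1}g(x/a)\,\nu_L(da)$. A reading has density $h_0$, and $v^2=h_2/h_0$. Substituting $x=e^y$,

$$\mathbb E\,v(a_1Z)=\int_{\mathbb R}\sqrt{e^{2y}h_0(e^y)\,h_2(e^y)}\,dy. \tag{8}$$

Fix $d>0$, and put

$$\alpha_d=\int_{e^{-d}}^{e^d}zg(z)\,dz,\qquad \beta_d=\inf_{0<z\le e^{-d}}g(z).$$

Let $d\le y<L-d$. Since $M$ is increasing,

$$e^{2y}h_0(e^y)\ge\int_{y-d}^{y+d}e^{2(y-t)}g(e^{y-t})M(t)\,dt\ge\alpha_dM(y-d).$$

Also,

$$h_2(e^y)\ge\int_{y+d}^Lg(e^{y-t})M(t)\,dt\ge\beta_dF(y+d).$$

The integrand in (8) is therefore at least

$$\sqrt{\frac{\alpha_d\beta_d}{2L}}\left(\frac{L-y-d}{L-y+d}\right)^{1/4}.$$

The last factor tends to one uniformly on $[d,L-\sqrt L]$. Hence

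$$\liminf_{L\to\infty}\frac{\mathbb E\,v(a_1Z)}{\sqrt L}\ge\sqrt{\alpha_d\beta_d/2}.$$

As $d\to\infty$, the right side tends to $\sqrt\kappa$. □

### Proof of Theorem 5.3

Write $\Phi=\Phi_{\rm seq}=N+\kappa L_0$, where $N=(K-T)_+^2/K$.

*Upper bound.* If $T\ge2s$, Algorithm 1 has $r\le(K-T)_++2\sqrt K$ and $\Lambda\le\log(K/m)\le L_0$. Thus $\Psi\le\Phi+4\sqrt\Phi+7$.

If $T<2s$, then $\Psi=K+3$ and $K\le N+2T\le\Phi+8\sqrt K$. This implies $\sqrt K\le\sqrt\Phi+8$, so again $\Psi\le\Phi+O(\sqrt\Phi+1)$. Proposition 5.5 now gives both upper bounds.

*Lower bound.* Let $\Phi\to\infty$, which forces $K\to\infty$. It suffices to consider procedures of price $P\le\Phi$. Since $|S_0|\ge(K-T)_+$, Lemma 5.6 gives, under every admissible prior,

$$P\ge N+\frac{\big(\mathbb E\sum_{k\in S_1}v(D_k)\big)^2}{\mathbb EA^2},\qquad \mathbb E|S_0|\le\sqrt{K\Phi}. \tag{9}$$

If $\kappa L_0\le\sqrt\Phi$, then $P\ge N\ge\Phi-\sqrt\Phi$, as required. Otherwise, define

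$$m_0=(T-K)_++2\sqrt{K\Phi},\qquad L=\log(K/m_0).$$

Then $L\ge L_0-\log(1+2\sqrt\Phi)=(1-o(1))L_0\to\infty$, and $e^L\le\sqrt K$. Under the prior $\nu_L$,

$$\mathbb EA^2\le K^2(1+1/L)^2+2Ke^L=(1+o(1))K^2. \tag{10}$$

Counting labels gives $|S_2|\le T-K+|S_0|$, so $\mathbb E|S_0\cup S_2|\le m_0$. However these strata are selected, Cauchy–Schwarz and the identity $\mathbb Ev(D_k)^2=\mathbb Ea_1^2$ give

$$\mathbb E\sum_{k\notin S_1}v(D_k)\le\sqrt{m_0K\,\mathbb Ea_1^2}\le\sqrt2\,K.$$

By Lemma 5.7,

$$\mathbb E\sum_{k\in S_1}v(D_k)\ge K\,\mathbb Ev(D_1)-\sqrt2K\ge(1-o(1))K\sqrt{\kappa L_0}.$$

Together with (9) and (10), this proves $P\ge(1-o(1))\Phi$.

The conclusion holds along every sequence, so $\mathcal P_{\rm seq}\ge\Phi/2$ once $\Phi$ exceeds a constant depending only on $\mathcal G$. Since $\mathcal P_{\rm seq}\ge1$ always, the uniform lower bound follows. □

### Proof of Theorem 5.4

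Write $\Phi=\Phi_{\rm one}=N+B$, where $B=\kappa\omega_T^2\log K$. Algorithm 1 has $r^2/K=N$, $\omega\le\omega_T$ and $\Lambda\le1+\log K$. Hence $\Psi\le\Phi+\kappa+3$, and Proposition 5.5 gives the upper bounds.

For the lower bound, let $\Phi\to\infty$. Then $K\to\infty$, and eventually $T<2K$. Assume $P\le\Phi$, and use $\nu_L$ with $L=\log K-\log\log K$. Both (9) and (10) still hold. Counting labels gives $|S_1|\ge2(K-|S_0|)-T$, so

$$\mathbb E|S_1|\ge K\big(\omega_T-2\sqrt{\Phi/K}\big).$$

In a one-round procedure, $S_1$ is independent of the difficulties and the noise. Therefore

$$\frac{\mathbb E\sum_{k\in S_1}v(D_k)}{\sqrt{\mathbb EA^2}}\ge(1-o(1))\big(\omega_T-2\sqrt{\Phi/K}\big)_+\sqrt{\kappa\log K}\ge\sqrt B-o(\sqrt\Phi).$$

By (9), $P\ge N+B-o(\Phi)$. The uniform lower bound follows as before. □

### Proof of Corollary 5.8

Equal allocation has price $K$. For $T<b\le K/2$, Lemma 5.6 gives $\mathcal P_{\rm seq}\ge(K-T)^2/K$, and

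$$b(K-T)^2-K^2(b-T)=T(K^2-2bK+bT)\ge0.$$

This proves the first claim.

For $T<K$, we have $\Phi_{\rm seq}=(K-T)^2/K+(\kappa/2)\log K$. This diverges uniformly in $T$, so Theorem 5.3 applies uniformly.

If $b/K\to\lambda\in(1/2,1)$, the logarithm is negligible. With $x=b-T$, we minimize $(b/K)(x+K-b)^2/x$. The minimum is $4b(K-b)/K$, attained at the feasible point $x=K-b$.

If $b=K$, we minimize $x+\kappa K\log K/(2x)$ over integers $1\le x\le K$. The minimum is $(1+o(1))\sqrt{2\kappa K\log K}$.

If $\lambda>1$, take $T=\lfloor(K+b)/2\rfloor$. Both $b/(b-T)$ and $\Phi_{\rm seq}$ stay bounded. □

### Proof of Proposition 5.9

Set $\tau=n_b^{-2/5}$ and $\delta=(T+\tau^{-2})/n_b$. Then $\delta\to0$ and $\tau/\delta\to0$. Fix a method. Write $a_k=w_k\sigma_k$ and

$$J=\sum_k\frac{a_k^2}{p_k+\delta}\le\frac{A^2}\delta.$$

When $\mu=0$, the signs of the errors are independent coin flips. The method's scouting stage, followed by the allocation $(p_k+\delta)/(1+K\delta)$, is then a procedure in the sense of Section 3. So some $\sigma\ne0$ satisfies

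$$\mathbb E_{\mu=0}J\ge\frac{\mathcal P_{\rm seq}(K,T)-\delta}{1+K\delta}A^2.$$

Fix this $\sigma$, and draw $\mu_k\sim N(0,\tau^2\sigma_k^2)$ independently. Let $t_k\le T$ count the scouting labels in stratum $k$. Since $\theta^*=\mathbb Ef(X)+\sum_kw_k\mu_k$, its posterior variance given all the data is

$$\sum_k\frac{a_k^2}{t_k+N_k+\tau^{-2}}.$$

By Jensen's inequality over the counts $N_k$, the Bayes mean squared error is at least $\mathbb EJ/n_b$.

The Kullback–Leibler divergence between the scouting transcripts under $\mu$ and under $0$ is at most $T\sum_{k:\sigma_k>0}\mu_k^2/(2\sigma_k^2)$. Its prior mean is at most $TK\tau^2/2$. Pinsker's inequality gives

$$|\mathbb EJ-\mathbb E_{\mu=0}J|\le\frac{A^2\tau\sqrt{TK}}{2\delta}=o(A^2).$$

Finally, Minkowski's inequality gives $n_b\,\mathbb EV^*\le(1+\tau^2)A^2$. The supremum of the risk ratio is at least the ratio of the prior means. All error terms are uniform over methods, which proves the claim. □

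### Proof for Example 6.1

At least $K/2$ strata have $z_k\le2/K$. Give difficulty $1$ to $j=\lceil\log K\rceil$ of them and difficulty $0$ to all other strata. For a selected stratum $k$, let $W$ be the sum of the other readings. Then $p_k\le Z_k/W+2/K$.

Fix $c\in(0,1)$, and choose $x_0>0$ with $g\ge c\beta$ on $(0,x_0]$. By the law of large numbers, $c\alpha j\le W\le2\alpha j$ with probability tending to one. On that event,

$$\mathbb E[1/p_k\mid W]\ge c\beta W\int_0^{x_0}\frac{dx}{x+2W/K}\ge c^2\alpha\beta j\log\frac{x_0K}{4\alpha j}.$$

Sum over the $j$ selected strata and divide by $A^2=j^2$. The price is at least $(2c^2\kappa-o(1))\log K$. Let $c\uparrow1$. □

### Proof for Example 6.2

Put $j=\lfloor\lambda\rfloor$ and $\xi=j\gamma<1$.

*Upper bound.* For $j=0$, use equal allocation. Otherwise, read every stratum $j$ times, write $\bar D_k=a_k\bar Z_k$, and set

$$p_k=\frac1{2K}+\frac{\bar D_k}{2\sum_i\bar D_i}.$$

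With $W_k=\sum_{i\ne k}\bar D_i$, we have $1/p_k\le2+2\min\{K,W_k/\bar D_k\}$ whenever $a_k>0$. Since $\mathbb P(\bar Z_k\le t)\le(C/\gamma)^jt^\xi$, integrating the tail gives $\mathbb E\min\{K,x/\bar Z_k\}=O(x^\xi K^{1-\xi})$. Jensen's inequality gives $\mathbb EW_k^\xi\le(jA)^\xi$. The expected loss is therefore

$$O\Big(A^2+K^{1-\xi}A^\xi\sum_ka_k^{2-\xi}\Big)=O(K^{1-\xi}A^2).$$

*Lower bound.* Run a sequential procedure of price $P$ on $a=(1,\dots,1)$. Let $S$ be the set of strata read at most $j$ times. Then $|S|\ge c_1K$, where $c_1=1-\lambda/(j+1)>0$. Let $E$ be the event that every revealed reading is at most $z_0K$. Since $\mathbb EZ^2=1$, we have $\mathbb P(E)\ge1-T/(z_0K)^2\to1$.

Now replace $a_k$ by $K$. A reading $x\le z_0K$ from stratum $k$ has likelihood ratio

$$\frac{g(x/K)}{Kg(x)}\ge\frac cC\,K^{-\gamma}.$$

The new total difficulty is at most $2K$, and $c\le C$. Changing measure gives

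$$4K^2P\ge K^2(c/C)^jK^{-\xi}\;\mathbb E\big[\mathbf 1_E\,\mathbf 1\{k\in S\}/p_k\big],$$

where the expectation is under the original instance. Average over $k$ and use $\sum_{k\in S}1/p_k\ge c_1^2K^2$. This gives $P=\Omega(K^{1-\xi})$. □
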